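# Equivalent SISO Networks and a Root-Sum-Square Law for the Phases of θ-Symmetric SRGs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The θ-symmetric scaled relative graph (SRG) of a subsystem is unaffected by a unitary change of its channel basis. Stability tests built on it must therefore cover the worst alignment of the subsystems. In this paper, we determine what happens for a typical alignment. Each of $N$ stable square subsystems is replaced by $n$ copies of itself, written in an independent Haar-random basis, and $n\to\infty$. This leaves all θ-symmetric SRGs unchanged. For an arbitrary interconnection graph, we show that the network is almost surely stable with bounded gain for large $n$ if and only if a scalar network satisfies $N$ trace equations and one spectral radius inequality throughout the closed right half-plane. This equivalent SISO network is unique and gives the limiting mean response. For a single loop, we then obtain a graphical condition. Let each SRG be drawn about the mean phase $\theta_i$ of the eigenvalues, let its phase spread be $\delta_i<\pi/2$, and set $\sin^2(\Delta/2)=\sum_i\sin^2(\delta_i/2)$. The loop is stable in the above sense if, at each frequency, either the small gain condition holds or $|\sum_i\theta_i|+\Delta+2\tan(\Delta/2)<\pi$. For small $\Delta$, the worst-case term $\sum_i\delta_i$ is thus replaced by about $2(\sum_i\delta_i^2)^{1/2}$. The new bound is optimal up to $O(\Delta^3)$.

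## I. Introduction

Nyquist plots of single-input single-output (SISO) systems can be composed by ordinary complex arithmetic. For multi-input multi-output (MIMO) systems, one composes enclosures instead, such as the scaled relative graph (SRG) [2], [3] or the segmental phase [4]. The θ-symmetric SRG [1], [5] has an adjustable axis of symmetry and can therefore distinguish lead from lag. Yang, Chen and Qiu [1] developed its sum and product rules and applied them to cactus networks. For a loop of $N$ subsystems whose θ-symmetric SRGs have axes $\theta_i$ and phase spreads $\delta_i$, the phase condition of [1], [4] is

$$\Big|\sum_i\theta_i\Big|+\sum_i\delta_i<\pi. \tag{1}$$

Condition (1) cannot be improved on the basis of these data alone; see [1], [6] for necessity results. However, the examples that make it tight are carefully aligned, so that one signal direction suffers the largest phase shift in every subsystem. In a long cascade this possibility dominates the test. Thirty-six subsystems with a spread of $5^\circ$ each use up the whole budget in (1).

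This suggests a question that, to our knowledge, has not been asked: *how do the phases of θ-symmetric SRGs compose when nobody aligns the subsystems?* We show that the axes add linearly and the spreads add in quadrature, provided each axis is placed at the mean phase of the eigenvalues. The adjustable axis is essential here. The 0-symmetric SRG cannot tell a common lag, which always accumulates, from a spread, which typically does not.

Several of our tools are known in free probability. The trace equations below are Soven's coherent potential equations [7], and for sums and products they are the subordination equations [8], [9]. The factorization of Green functions along a tree goes back to Aomoto [10] and Woess [11]. Closest to our matrix criterion is the work of Lehner [12], who used Haagerup's inequality [13] on a resolvent expansion to locate the spectra of non-Hermitian free sums. Root-sum-square bounds for free sums are due to Voiculescu [14]. For products, spectral regions have been computed in Brownian limits by Biane [15] and by Hall and Ho [16].

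This paper makes the following contributions.

1. For arbitrary matrices on an arbitrary graph, we give a necessary and sufficient scalar condition for typical nonsingularity of the return difference matrix.
2. We prove a root-sum-square phase bound for typical products of any finite number of sectorial matrices, normal or not. It uses only mean phases and phase spreads, and it is optimal up to third order.
3. We show that a network of stable subsystems is typically stable if and only if it has an equivalent SISO network. For a single loop, this gives a typical small phase theorem.

The probabilistic statements are asymptotic in the number of copies, and we give no convergence rate. The exact criterion holds on all graphs, including cactus graphs. The root-sum-square law is proved for one loop.

Section II sets up the random model. Section III introduces equivalent scalar networks of matrices, and Section IV treats the phase of a product. Section V gives the stability results, and Section VI concludes. The longer proofs are in the Appendix.

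We write $\mathrm{tr}_m=\frac1m\mathrm{tr}$ and $\|X\|_2^2=\mathrm{tr}_m(X^HX)$ for $X\in\mathbb C^{m\times m}$. The spectral norm is $\|\cdot\|$, the extreme singular values are $\overline\sigma$ and $\underline\sigma$, and $\mathrm{spr}$ is the spectral radius. Let $\mathbb H=\{\mathrm{Re}\,s\ge0\}\cup\{\infty\}$. The set of real rational proper stable transfer matrices is $\mathcal{RH}_\infty^{m\times m}$.

## II. Preliminaries

### A. The θ-Symmetric SRG and the Mean Phase

For nonzero vectors, let $\angle_\theta(x,y)=\arccos\frac{\mathrm{Re}(e^{-j\theta}x^Hy)}{\|x\|\|y\|}$, and set it to zero otherwise. The θ-symmetric SRG of $C$ and its phase spread are [1]

$$\mathrm{SRG}_\theta(C)=\Big\{\tfrac{\|Cx\|}{\|x\|}e^{j(\theta\pm\angle_\theta(x,Cx))}:x\ne0\Big\},\qquad \Gamma_\theta(C)=\sup_x\angle_\theta(x,Cx).$$

We use the following form of Gustafson's min-max theorem [17].

**Lemma 1** ([1, Proposition 1]). *Let $C$ be nonsingular and $\delta\in[0,\pi/2)$. Then $\Gamma_\theta(C)\le\delta$ if and only if $C=\kappa e^{j\theta}B$ with $\kappa>0$ and*

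$$\cos\delta\,(B^HB+I)\le B+B^H. \tag{2}$$

The eigenvalues of such a $B$ lie in the closure of the disk

$$D_\delta=\{z:|z-\sec\delta|<\tan\delta\}=\{z:|z-1|<\tan(\delta/2)\,|z+1|\},$$

which is invariant under $z\mapsto1/z$.

A matrix is *sectorial* if its numerical range excludes zero. The arguments of its eigenvalues can then be chosen in an interval of length less than $\pi$. Their average, defined modulo $2\pi$, is the *mean phase* of the matrix. It is a branch of $\frac1m\angle\det C$.

### B. Randomly Oriented Networks

Let $A\in\mathbb R^{N\times N}$ be arbitrary, for instance the signed adjacency matrix of a cactus graph. Matrices $C_1,\dots,C_N\in\mathbb C^{m\times m}$ are connected by

$$y_i=C_iu_i,\qquad u=(A\otimes I)y+e.$$

Let $U_1,\dots,U_N$ be independent Haar unitary matrices of size $mn$, and define

$$C_i^{(n)}=U_i^H(C_i\otimes I_n)U_i,\qquad Z_n=I-(A\otimes I)\,\mathrm{diag}(C_i^{(n)}).$$

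The set $\mathrm{SRG}_\theta(C)$ is determined by the numerical range of $\mathrm{Re}(e^{-j\theta}C)+jC^HC$. Since numerical ranges are convex and unitarily invariant,

$$\mathrm{SRG}_\theta(C_i^{(n)})=\mathrm{SRG}_\theta(C_i)\quad\text{for all }\theta\text{ and }n.$$

The network is called *typically nonsingular* if $\liminf_n\underline\sigma(Z_n)>0$ almost surely.

### C. The Free Network

The limit $n\to\infty$ is described by the reduced free product [18], which we recall in coordinates. Fix an orthonormal basis of the traceless matrices for the inner product $\mathrm{tr}_m(X^HY)$. A *letter* consists of a color $i\in\{1,\dots,N\}$ and a basis matrix. A *word* is a finite string of letters in which neighbors have different colors. The empty word is $\varnothing$. Let $\mathcal F$ be the space of square-summable functions on words.

If $w$ does not begin with color $i$, the *cell of color $i$ at $w$* consists of $w$ and all words $aw$ with $a$ a letter of color $i$. The cells of each color partition the words. We identify functions on a cell with $m\times m$ matrices by sending $w$ to $I$ and $aw$ to the basis matrix of $a$.

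Let $\lambda_i(X)$ act on every cell of color $i$ as left multiplication by $X$. The diagonal entry at $\varnothing$ defines a trace $\tau$ on the $C^*$-algebra generated by these operators. Put

$$\mathbf C_i=\lambda_i(C_i),\qquad \mathbf C=\mathrm{diag}(\mathbf C_i),\qquad \mathbf Z=I-A\mathbf C\quad\text{on }\mathcal F^N.$$

We rely on the strong convergence theorem of Collins and Male [19], with matrix coefficients as in [20]. It states that, almost surely, the norm and the normalized trace of every polynomial with matrix coefficients in the matrices $U_i^H(X\otimes I_n)U_i$ converge to those of the same polynomial in the operators $\lambda_i(X)$.

**Lemma 2.** *Almost surely, $\underline\sigma(Z_n)$ converges to $\|\mathbf Z^{-1}\|^{-1}$ if $\mathbf Z$ is invertible, and to $0$ otherwise. The convergence is uniform on bounded sets of data $(A,C_i)$. In the invertible case, the normalized traces of the $N\times N$ blocks of $Z_n^{-1}$ converge to the entries of $\tau(\mathbf Z^{-1})$.*

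*Proof:* For a large constant $K$,

$$\underline\sigma(Z_n)^2=K-\|KI-Z_n^HZ_n\|=K-\|KI-Z_nZ_n^H\|.$$

Hence $\underline\sigma(Z_n)^2$ tends to the bottom of the spectrum of both $\mathbf Z^*\mathbf Z$ and $\mathbf Z\mathbf Z^*$. Uniformity holds because $\underline\sigma(Z_n)$ is locally Lipschitz in the data, uniformly in $n$. For the last claim, write $Z_n^{-1}=(Z_n^HZ_n)^{-1}Z_n^H$ and approximate $1/x$ by polynomials. ∎

## III. Equivalent Scalar Networks of Complex Matrices

A scalar gain $p_i\in\mathbb C\cup\{\infty\}$ is represented by a nonzero vector $g_i=(d_i,q_i)\in\mathbb C^2$ with $p_i=q_i/d_i$. Let

$$\mathcal S=\{v=(v_1,\dots,v_N):v_i=(u_i,y_i)\in\mathbb C^2,\ u=Ay\}.$$

We call $p=(p_i)$ *well posed* if $Z_p=\mathrm{diag}(d_i)-A\,\mathrm{diag}(q_i)$ is nonsingular. Equivalently, $\bigoplus_i\mathbb Cg_i$ is a complement of $\mathcal S$ in $\mathbb C^{2N}$.

Suppose $p$ is well posed, and remove block $l$. By a dimension count, there is a nonzero $h^l\in\mathcal S$, unique up to scale, with

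$$h^l_i=\eta_{il}\,g_i\qquad(i\ne l)$$

for some scalars $\eta_{il}$. Its remaining component $h_l:=h^l_l$ is independent of $g_l$. We set $\eta_{ll}=0$.

**Definition 1.** A well-posed $p$ is an *equivalent scalar network* of $C_1,\dots,C_N$ if there are $E_l\in\mathbb C^{m\times m}$ such that

- **(E1)** $\{(x,C_lx):x\in\mathbb C^m\}=\{g_l\otimes x+h_l\otimes E_lx:x\in\mathbb C^m\}$ for each $l$;
- **(E2)** $\mathrm{tr}\,E_l=0$ for each $l$;
- **(E3)** $\mathrm{spr}(R)<1$, where $R_{li}=\rho_l|\eta_{il}|^2$ and $\rho_l=\|E_l\|_2^2$.

Rescaling the $g_i$ or the $h^l$ changes $R$ only by a diagonal similarity. The matrix $E_l$ measures the wave scattered by the mismatch between $C_l$ and $p_lI$. Condition (E2) says that this wave has zero mean, and (E3) says that its power decays under repeated scattering.

When all $p_i$ are finite, let $M=(I-A\,\mathrm{diag}(p_i))^{-1}A$. We may take $g_l=(1,p_l)$ and $h_l=(M_{ll},1+p_lM_{ll})$. Then $\eta_{il}=M_{il}$ for $i\ne l$, and (E1) becomes

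$$E_l=\big(I-M_{ll}(C_l-p_lI)\big)^{-1}(C_l-p_lI). \tag{3}$$

**Theorem 1.** *Let $A\in\mathbb R^{N\times N}$ and $C_1,\dots,C_N\in\mathbb C^{m\times m}$ be given. The network is typically nonsingular if and only if it has an equivalent scalar network $p$. In that case:*

1. *$p$ is unique and depends holomorphically on the $C_i$;*
2. *the normalized block traces of $Z_n^{-1}$ converge almost surely to $\mathrm{diag}(d_i)Z_p^{-1}$, which is $(I-A\,\mathrm{diag}(p_i))^{-1}$ for finite $p$.*

*Otherwise $\underline\sigma(Z_n)\to0$ almost surely.*

*Proof:* See the Appendix. ∎

**Example 1.** Infinite gains cannot be omitted. Consider a loop of $C_1=\mathrm{diag}(1,-1)$ and $C_2=tC_1$, with $t>0$. For $t<1$, the equivalent network is $p=(0,0)$, with $\mathrm{spr}(R)=t$. For $t>1$, it is $p=(\infty,\infty)$, with $\mathrm{spr}(R)=1/t$.

We next specialize to the *single loop*, given by $N\ge2$, $u_{i+1}=y_i$ and $u_1=-y_N$. Its return difference is $I+C_N\cdots C_1$.

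**Proposition 1.** *For the single loop, let the $p_l$ be finite and nonzero, with $L=\prod_lp_l\ne-1$. Then $p$ is the equivalent scalar network if and only if the matrices*

$$E_l=(p_lI+LC_l)^{-1}(C_l-p_lI) \tag{4}$$

*exist, are traceless, and satisfy*

$$\sum_l\nu_l<1,\qquad \nu_l=\int_0^1\frac{|L|^{2t}\rho_l}{1+|L|^{2t}\rho_l}\,dt,\qquad\rho_l=\|E_l\|_2^2. \tag{5}$$

*Proof:* See the Appendix. ∎

## IV. The Phase of a Typical Matrix Product

We now state the root-sum-square law.

**Theorem 2.** *Let $C_1,\dots,C_N$ be sectorial with mean phases $\theta_i$, and let $\Gamma_{\theta_i}(C_i)\le\delta_i<\pi/2$. Put $\Theta=\sum_i\theta_i$, and suppose that $\Delta\in[0,\pi)$ satisfies*

$$\sin^2\frac\Delta2=\sum_i\sin^2\frac{\delta_i}2, \tag{6}$$

$$|\Theta|+\Delta+2\tan\frac\Delta2<\pi. \tag{7}$$

*Then the single loop of $C_1,\dots,C_N$ is typically nonsingular.*

The key step is that an equivalent scalar gain departs from the mean phase only at second order in the spread. Define

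$$F_B(c)=\frac{\mathrm{tr}\,B(I+cB)^{-1}}{\mathrm{tr}\,(I+cB)^{-1}}.$$

**Lemma 3.** *Let $0<\delta<\varphi\le\pi/2$. Suppose the eigenvalues of $B$ lie in $D_\delta$ and their principal arguments sum to zero. If $c\ne0$ and $|\angle c|\le\pi-\varphi$, then $F_B(c)\in D_\delta$ and*

$$|\angle F_B(c)|\le\frac{4\sin^2(\delta/2)}{\sin\varphi}.$$

*Proof:* See the Appendix. ∎

*Proof of Theorem 2:* Condition (7) forces $\Delta<\pi/2$. Choose $\varphi\in(\Delta,\pi/2)$ with

$$|\Theta|+\varphi+2\tan(\varphi/2)<\pi.$$

Write $C_i=\kappa_ie^{j\theta_i}B_i$ as in Lemma 1. After increasing the $\delta_i$ slightly, (2) still holds, the eigenvalues of $B_i$ lie in the open disk $D_{\delta_i}$, and

$$\sum_i\sin^2(\delta_i/2)<\sin^2(\varphi/2). \tag{8}$$

We first solve the trace equations. Let $\beta_i=4\sin^2(\delta_i/2)/\sin\varphi$. By (8), $\sum_i\beta_i<2\tan(\varphi/2)$. The sets

$$K_i=\{z\in\overline{D_{\delta_i}}:|\angle z|\le\beta_i\}$$

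are compact and convex. For $z\in\prod_iK_i$, put

$$c_l=e^{j\Theta}\Big(\prod_i\kappa_i\Big)\prod_{i\ne l}z_i.$$

Then $|\angle c_l|\le\pi-\varphi$. By Lemma 3, the map $z\mapsto(F_{B_l}(c_l))_l$ sends $\prod_iK_i$ continuously into itself. Brouwer's theorem gives a fixed point $z$.

Set $p_l=\kappa_le^{j\theta_l}z_l$. Then $L=c_lz_l$ has $|\angle L|\le\pi-\varphi$, so $L\ne-1$. The matrices (4) are

$$E_l=z_l^{-1}(I+c_lB_l)^{-1}(B_l-z_lI),$$

and they are traceless because $z_l=F_{B_l}(c_l)$.

It remains to verify (5). Fix $l$ and drop the subscript. With $X=I-LE$, we have $BX=z(I+E)$. Since $\mathrm{tr}\,E=0$,

$$\|X\|_2^2=1+|L|^2\rho,\qquad \|BX\|_2^2=|z|^2(1+\rho),\qquad \mathrm{tr}_m(X^HBX)=z(1-\overline L\rho).$$

Let $W=\sqrt{(1+\rho)(1+|L|^2\rho)}$, and note that $W\ge1+|L|\rho$. Multiply (2) by $X^H$ on the left and $X$ on the right, take traces, and use the arithmetic-geometric mean inequality. This gives

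$$|z|\,W\cos\delta\le\mathrm{Re}\,z-\rho\,\mathrm{Re}(z\overline L).$$

Now $z\overline L=|z|^2\overline c$ and $|\angle c|\le\pi-\varphi$. Therefore

$$W\cos\delta\le1+|L|\rho\cos\varphi\le1+(W-1)\cos\varphi,$$

which rearranges to

$$1-\frac1W\le\frac{\sin^2(\delta/2)}{\sin^2(\varphi/2)}. \tag{9}$$

The function $t\mapsto\log(1+|L|^{2t}\rho)$ is convex. Together with Jensen's inequality, this yields

$$1-\nu=\int_0^1\frac{dt}{1+|L|^{2t}\rho}\ge\exp\Big(-\int_0^1\log(1+|L|^{2t}\rho)\,dt\Big)\ge\frac1W.$$

Summing (9) over $l$ and using (8) gives $\sum_l\nu_l<1$. Proposition 1 and Theorem 1 complete the proof. ∎

**Corollary 1.** *Let $C_i$, $\Theta$ and $\Delta$ be as in Theorem 2, without assuming (7), and let $\varepsilon>0$. Almost surely, for all large $n$, every eigenvalue of $C_N^{(n)}\cdots C_1^{(n)}$ has an argument within $\Delta+2\tan(\Delta/2)+\varepsilon$ of $\Theta$.*

*Proof:* The eigenvalues lie in a fixed compact annulus that excludes zero. For each point $\lambda$ of the annulus outside the stated open sector, Theorem 2 applies to $-C_1/\lambda,C_2,\dots,C_N$. These points form a compact set, so the uniformity in Lemma 2 gives the claim. ∎

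The next result shows that little room is left in (7).

**Proposition 2.** *Fix $\Delta\in(0,\pi)$. For each $N\ge3$ there are sectorial unitary $2\times2$ matrices $C_1,\dots,C_N$, whose spreads about their mean phases satisfy (6), such that the loop is not typically nonsingular. Their total mean phases satisfy*

$$\Theta\to\pi-\Delta-\sin\Delta\qquad(N\to\infty).$$

*Proof:* See the Appendix. ∎

Thus $2\tan(\Delta/2)$ in (7) cannot be replaced by anything smaller than $\sin\Delta$. The two differ by $\Delta^3/4+O(\Delta^5)$. The limit $\Delta+\sin\Delta$ agrees with Biane's formula for free unitary Brownian motion [15].

**Remark 1.** The choice of axis matters. The matrix $e^{j\delta}I$ has $\Gamma_0=\delta$, and $N$ such factors have phase $N\delta$ in every orientation. Hence no root-sum-square law holds for the 0-symmetric SRG.

**Remark 2.** For equal small spreads, (7) improves on (1) once $N\ge5$. For thirty-six spreads of $5^\circ$, it charges less than $62^\circ$ instead of $180^\circ$.

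## V. Typical Stability of Dynamic Networks

### A. Arbitrary Graphs

Let $P_i\in\mathcal{RH}_\infty^{m\times m}$. Define $Z_n(s)$ from the matrices $P_i(s)$, using the same $U_i$ for all $s$. Put

$$\|S_n\|_\infty=\sup_{s\in\mathbb H}\|Z_n(s)^{-1}\|,$$

with the value $\infty$ when the network is unstable. We call the network *typically stable* if $\limsup_n\|S_n\|_\infty<\infty$ almost surely. Writing each $U_i$ as a real orthogonal matrix of twice the size gives a real network with the same value of $\|S_n\|_\infty$.

**Theorem 3.** *A network of $P_1,\dots,P_N\in\mathcal{RH}_\infty^{m\times m}$ is typically stable if and only if the matrices $P_i(s)$ have an equivalent scalar network $p(s)$ at every $s\in\mathbb H$. In that case:*

1. *each $p_i$ is a holomorphic map from a neighborhood of $\mathbb H$ to the Riemann sphere, and $p_i(\overline s)=\overline{p_i(s)}$;*
2. *the SISO network formed by the $p_i$ is stable, in the sense that its maps from $e$ to $u$ and $y$ are holomorphic on $\mathbb H$;*
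3. *its map from $e$ to $u$ is the almost sure limit of the normalized block traces of $Z_n(s)^{-1}$.*

*Otherwise $\|S_n\|_\infty\to\infty$ almost surely.*

*Proof:* By Lemma 2, $\underline\sigma(Z_n(s))$ converges uniformly on the compact set $\mathbb H$ to a continuous limit. By Theorem 1, the limit is positive exactly where $p(s)$ exists. This proves the equivalence and the last sentence.

Holomorphy and statement 3 follow from Theorem 1. Since $A$ is real, conjugation preserves Definition 1, so uniqueness gives the symmetry. Finally, the closed-loop maps $\mathrm{diag}(d_i)Z_p^{-1}$ and $\mathrm{diag}(q_i)Z_p^{-1}$ do not depend on the scaling of the $g_i$. Locally the $g_i$ can be chosen holomorphic, and $Z_p$ is nonsingular, which proves statement 2. ∎

The $p_i$ need not be rational or individually stable. Also, when the criterion fails, we claim only that the closed-loop gain diverges, not that unstable poles appear.

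A homotopy gives a sufficient test on the imaginary axis.

**Corollary 2.** *The network is typically stable if, for all $\omega\in[0,\infty]$ and $t\in[0,1]$, the matrices $tP_i(j\omega)$ have an equivalent scalar network.*

*Proof:* By conjugation, the hypothesis also holds at negative frequencies. By Lemma 2, almost surely and for all large $n$, the matrices $I-t(A\otimes I)\,\mathrm{diag}(P_i^{(n)}(s))$ have uniformly bounded inverses on $\partial\mathbb H\times[0,1]$. At $t=0$ their determinant is $1$. The argument principle excludes zeros in $\mathbb H$ at $t=1$, and the maximum principle bounds $\|S_n\|_\infty$. ∎

**Example 2.** Suppose $A$ has zero diagonal and $\mathrm{tr}\,P_i(s)\equiv0$ for all $i$. By (3), $p=0$ satisfies (E1) and (E2), with $E_l=P_l$. The network is therefore typically stable if, at every frequency,

$$\mathrm{spr}\Big(\big[\,a_{il}^2\,\|P_l(j\omega)\|_2^2\,\big]_{l,i}\Big)<1.$$

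On a sunflower graph, eliminating the petals turns this into the gain condition of [1], with each $\overline\sigma(P_l)$ replaced by the mean-square gain $\|P_l\|_2^2$. For one loop, it agrees with the spectral radius formula of Haagerup and Larsen [21].

### B. Cyclic Cascaded Systems

**Theorem 4.** *The single loop of $P_1,\dots,P_N\in\mathcal{RH}_\infty^{m\times m}$ is typically stable if each $\omega\in[0,\infty]$ satisfies at least one of the following conditions:*

1. *$\prod_i\overline\sigma(P_i(j\omega))<1$;*
2. *the matrices $P_i(j\omega)$ satisfy the hypotheses of Theorem 2.*

*Proof:* We apply Corollary 2. Under condition 1, or when $t=0$, the product $t^N\mathbf C_N\cdots\mathbf C_1$ has norm less than one, so the free network is invertible. Under condition 2, scaling by $t>0$ changes neither mean phases nor spreads, so Theorem 2 applies. In both cases, Lemma 2 and Theorem 1 supply the equivalent scalar network. ∎

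**Example 3.** Let $N=200$, $r=0.03$, $k>0$ and

$$z(s)=\frac{(1+r)s+1}{(1-r)s+1},\qquad P_2=\dots=P_N=\mathrm{diag}(z,1/z),\qquad P_1=k\,\frac{s+10}{s+1}\,P_2.$$

Since $(z-1)/(z+1)=rs/(s+1)$, every spread about the mean phase is at most $2\arctan r$. This gives $\Delta+2\tan(\Delta/2)<104^\circ$. Only $P_1$ has a nonzero mean phase, and $|\Theta|<55^\circ$. By Theorem 4, the loop is typically stable for every $k>0$.

The aligned loop behaves differently. The phase of $z^{200}$ reaches $200\arcsin r>343^\circ$, so one eigenlocus crosses the negative real axis. For a suitable $k$ the aligned loop is unstable. At that gain, no test using only the θ-symmetric SRGs can certify any orientation.

## VI. Conclusions

We have characterized stability with bounded gain, on any graph, for many randomly oriented copies of given stable subsystems. The criterion is the existence of an equivalent SISO network. For a single loop, it yields a phase rule in which the axes of the θ-symmetric SRGs add linearly and their spreads add in quadrature. Three questions remain open: a quadrature rule for multi-loop cactus networks, the gap between $2\tan(\Delta/2)$ and $\sin\Delta$, and probability bounds at a fixed number of channels.

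## Appendix: Proofs of the Technical Results

### Proof of Theorem 1

By Lemma 2, we must characterize the invertibility of $\mathbf Z$ and compute $\tau(\mathbf Z^{-1})$.

A *signal* is a tuple $v=(v_i)$ with $v_i=(u_i,y_i)\in\mathcal F^2$ and $y_i=\mathbf C_iu_i$. The last condition is imposed separately on each cell of color $i$. Let $\mathcal V$ be the space of signals with $v(w)\in\mathcal S$ for every word $w\ne\varnothing$. Let $J_i$ be the projection of $\mathbb C^{2N}$ onto its $i$th pair of coordinates.

**Necessity.** Suppose $\mathbf S=\mathbf Z^{-1}$ exists. Then $v\mapsto u(\varnothing)-Ay(\varnothing)$ is a bijection from $\mathcal V$ to $\mathbb C^N$. Hence each $v\in\mathcal V$ is determined by $v(\varnothing)$, and

$$\mathcal T=\{v(\varnothing):v\in\mathcal V\}$$

is a complement of $\mathcal S$.

*Step 1: cutting off a branch.* Let $v\in\mathcal V$, and let $b$ be a word that does not begin with color $i$. Define

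$$v^{b,i}(w)=\begin{cases}J_iv(b),&w=\varnothing,\\ v(wb),&w\text{ ends with color }i,\\0,&\text{otherwise.}\end{cases}$$

On each cell, the component of $v^{b,i}$ of that color is either zero or a copy of the same component of $v$ on a cell of the same color. Thus $v^{b,i}\in\mathcal V$. Taking $b=\varnothing$ gives $J_i\mathcal T\subset\mathcal T$. Therefore $\mathcal T=\bigoplus_i\mathcal T_i$ with $\mathcal T_i\subset\mathbb C^2$.

*Step 2: each $\mathcal T_l$ is a line.* Let $Q$ be the projection onto $\mathcal T$ along $\mathcal S$. Ordering coordinates as $(u,y)$,

$$Q=\begin{bmatrix}\tau(\mathbf S)\\ \tau(\mathbf C\mathbf S)\end{bmatrix}\begin{bmatrix}I&-A\end{bmatrix}.$$

The matrix $J_lQ$ is a projection onto $\mathcal T_l$. Because $\tau$ is a trace,

$$\dim\mathcal T_l=\mathrm{tr}(J_lQ)=\tau(\mathbf S_{ll})-\tau\big(\mathbf C_l(\mathbf SA)_{ll}\big)=\tau\big((\mathbf S\mathbf Z)_{ll}\big)=1.$$

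Write $\mathcal T_l=\mathbb Cg_l$. This defines a well-posed $p$. It depends holomorphically on the $C_i$, since $Q$ does.

*Step 3: (E1) and (E2).* Let $f^l\in\mathcal V$ have the value $g_l$ in slot $l$ at $\varnothing$, and zero in the other slots. By Step 1 and uniqueness, $f^l=(f^l)^{\varnothing,l}$. So $f^l$ is supported on $\varnothing$ and the words ending with color $l$.

Let $a$ be a letter of color $l$. For $i\ne l$, the signal $(f^l)^{a,i}$ is a multiple of $f^i$, so $f^l_i(a)\in\mathbb Cg_i$. Since also $f^l(a)\in\mathcal S$, there is a scalar $\epsilon_a$ with

$$f^l(a)=\epsilon_ah^l,\qquad (f^l)^{a,i}=\epsilon_a\eta_{il}f^i. \tag{10}$$

Let $E_l$ be the traceless matrix with coordinates $\epsilon_a$. On the cell of color $l$ at $\varnothing$, the component $f^l_l$ equals $g_l\otimes I+h_l\otimes E_l$. Hence $g_l\otimes x+h_l\otimes E_lx$ lies in the graph of $C_l$ for every $x$. These vectors form an $m$-dimensional space, because $g_l$ and $h_l$ are independent. This proves (E1).

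*Step 4: (E3).* Let $\xi_l=\sum_{w\ne\varnothing}\|f^l(w)\|^2<\infty$. By (10),

$$\xi_l=\rho_l\|h^l\|^2+(R\xi)_l.$$

The rows of $R$ with $\rho_l=0$ vanish. On the remaining indices, $\xi_l>(R\xi)_l\ge0$. A nonnegative matrix that strictly decreases a positive vector has spectral radius below one, so $\mathrm{spr}(R)<1$.

**Sufficiency.** Let $p$ satisfy Definition 1. Put $\mathbf E_i=\lambda_i(E_i)$ and $\mathbf E=\mathrm{diag}(\mathbf E_i)$. By (E1), the signals are exactly

$$v_i=g_i\otimes x_i+h_i\otimes\mathbf E_ix_i,\qquad x\in\mathcal F^N,$$

and the map $x\mapsto u$ is boundedly invertible. Subtracting $\sum_lh^l\otimes\mathbf E_lx_l$, which lies in $\mathcal S\otimes\mathcal F$, gives

$$\mathbf Zu=u-Ay=Z_p(I-\eta\mathbf E)x. \tag{11}$$

It therefore suffices to show that $\mathrm{spr}(\eta\mathbf E)<1$.

We use the decomposition behind Haagerup's inequality [13], [22]. Let $\Pi_i$ project onto the words beginning with color $i$. By (E2), $\Pi_i^\perp\mathbf E_i\Pi_i^\perp=0$. Hence $\mathbf E_i=\mathbf c_i+\mathbf d_i+\mathbf a_i$, where

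$$\mathbf c_i=\Pi_i\mathbf E_i\Pi_i^\perp,\qquad \mathbf d_i=\Pi_i\mathbf E_i\Pi_i,\qquad \mathbf a_i=\Pi_i^\perp\mathbf E_i\Pi_i.$$

Let $\mathbf c,\mathbf d,\mathbf a$ be the corresponding block-diagonal operators. Since $\eta_{ii}=0$ and $\Pi_i\Pi_l=0$ for $i\ne l$, we have $(\mathbf a+\mathbf d)\eta(\mathbf c+\mathbf d)=0$. Consequently,

$$(\eta\mathbf E)^k=\sum_{r=0}^k(\eta\mathbf c)^r(\eta\mathbf a)^{k-r}+\sum_{r=0}^{k-1}(\eta\mathbf c)^r\,\eta\mathbf d\,(\eta\mathbf a)^{k-1-r}. \tag{12}$$

Both $\mathbf c_i$ and $\mathbf a_i^*$ prepend a letter of color $i$, and both have norm $\sqrt{\rho_i}$. Products $\mathbf c_{i_1}\cdots\mathbf c_{i_r}$ with different color sequences have orthogonal ranges. Hence

$$\big\|\big((\eta\mathbf c)^r\big)_{il}\big\|^2\le(R^r)_{li}.$$

Taking adjoints of the entries gives the same bound for $(\eta\mathbf a)^r$. Choose $q\in(0,1)$ with $q^2>\mathrm{spr}(R)$. Then (12) gives $\|(\eta\mathbf E)^k\|=O(kq^k)$, so $\mathbf Z$ is invertible.

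**Uniqueness and the mean response.** Apply an input $e\in\mathbb C^N$ at the word $\varnothing$. Let $x^0=Z_p^{-1}e$, also placed at $\varnothing$. By (11) and (12),

$$x=\sum_{k\ge0}(\eta\mathbf c)^kx^0.$$

The component $x_i$ contains no word beginning with color $i$, so $\mathbf E_ix_i$ vanishes at $\varnothing$. Thus $v_i(\varnothing)=x_i^0g_i$. It follows that $\bigoplus_i\mathbb Cg_i=\mathcal T$, which proves uniqueness, and that $\tau(\mathbf Z^{-1})=\mathrm{diag}(d_i)Z_p^{-1}$. ∎

### Proof of Proposition 1

Take

$$g_i=p_1\cdots p_{i-1}\,(1,p_i),\qquad h_l=p_1\cdots p_{l-1}\,(-L,p_l).$$

Then $\eta_{il}=1$ for $i>l$, and $\eta_{il}=-L$ for $i<l$. Condition (E1) reads $C_l(I-LE_l)=p_l(I+E_l)$. It implies

$$(p_lI+LC_l)(I-LE_l)=p_l(1+L)I,$$

and so it is equivalent to (4). With $\Lambda=|L|^2$, we have $R_{li}=\rho_l$ for $i>l$ and $R_{li}=\Lambda\rho_l$ for $i<l$.

Let $w_l\ge0$ sum to one. Put $t_l=w_1+\dots+w_l$ and $\alpha_l=\int_{t_{l-1}}^{t_l}\Lambda^t\,dt$. Then

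$$\alpha_l-(R\alpha)_l=\Lambda^{t_{l-1}}\Big(\int_0^{w_l}\Lambda^t\,dt-\rho_l\int_{w_l}^1\Lambda^t\,dt\Big).$$

The bracket increases strictly with $w_l$, and direct integration shows that it vanishes at $w_l=\nu_l$.

If $\sum_l\nu_l<1$, choose all $w_l>\nu_l$. Then $\alpha>0$ and $R\alpha<\alpha$, so $\mathrm{spr}(R)<1$. Otherwise choose all $w_l\le\nu_l$. Then $R\alpha\ge\alpha\ne0$, so $\mathrm{spr}(R)\ge1$. ∎

### Proof of Lemma 3

Write $D=D_\delta$ and $F=F_B$. Let $z_1,\dots,z_m$ be the eigenvalues of $B$, and let $\Omega$ be the complement of the closed disk $-\overline D$ in the Riemann sphere.

For finite $c\in\Omega$, the Möbius map $z\mapsto z/(1+cz)$ sends $D$ onto a bounded disk. Since

$$\frac{F(c)}{1+cF(c)}=\frac1m\sum_k\frac{z_k}{1+cz_k}, \tag{13}$$

convexity gives $F(c)\in D$. The function $F$ is rational, so it extends to a holomorphic map $\Omega\to D$.

Integrating the imaginary part of (13) over $c>0$ gives

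$$\int_0^\infty\frac{\mathrm{Im}\,F(c)}{|1+cF(c)|^2}\,dc=\frac1m\sum_k\angle z_k=0.$$

Hence $F(c_0)$ is real for some $c_0>0$.

Assume $0\le\angle c\le\pi-\varphi$; the other case is symmetric. Both $c$ and $c_0$ lie in the closed half-plane

$$H=\{\zeta:-\varphi\le\angle\zeta\le\pi-\varphi\}\subset\Omega.$$

The center of $-D$ is at distance $\sec\delta\sin\varphi$ from $\partial H$, and its radius is $\tan\delta$. The inversive distance between $\partial H$ and $\partial\Omega$ is therefore $1/x$, where

$$x=\frac{\sin\delta}{\sin\varphi}<1.$$

A Möbius map takes $\Omega$ to the unit disk and $H\cup\{\infty\}$ to a concentric disk whose radius $\epsilon$ satisfies $2\epsilon/(1+\epsilon^2)=x$. So the pseudohyperbolic distance between $c$ and $c_0$ in $\Omega$ is at most $x$.

Put $r=\tan(\delta/2)$, and write $F(c)=(1+r\zeta)/(1-r\zeta)$ with $|\zeta|<1$. By the Schwarz–Pick lemma, $\zeta$ is within pseudohyperbolic distance $x$ of a real point. The quantity $|\mathrm{Im}\,\zeta|/(1-|\zeta|^2)$ is invariant under real automorphisms of the unit disk. Hence

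$$\frac{|\mathrm{Im}\,\zeta|}{1-|\zeta|^2}\le\frac{x}{1-x^2}. \tag{14}$$

We claim that

$$\tan|\angle F(c)|=\frac{2r|\mathrm{Im}\,\zeta|}{1-r^2|\zeta|^2}\le\frac{2rx}{1-r^2x^2}.$$

For $|\zeta|\le x$ this is immediate. For $|\zeta|>x$ it follows from (14), because $(1-t)/(1-r^2t)$ decreases on $[0,1)$. Therefore

$$|\angle F(c)|\le2\arctan(rx)\le2rx=\frac{4\sin^2(\delta/2)}{\sin\varphi}.\qquad∎$$

### Proof of Proposition 2

Define $\delta\in(0,\pi/2)$ by $N\sin^2(\delta/2)=\sin^2(\Delta/2)$. Let

$$B=\mathrm{diag}(e^{j\delta},e^{-j\delta}),\qquad C_i=e^{j\Theta/N}B.$$

Each $C_i$ has mean phase $\Theta/N$ and spread $\delta$. Direct calculation gives $F_B(c)=(c+\cos\delta)/(1+c\cos\delta)$. For $\gamma\in[0,\pi-\delta)$, we therefore have $F_B(e^{j\gamma})=e^{j\phi}$, where

$$\tan(\phi/2)=\tan^2(\delta/2)\tan(\gamma/2),\qquad 0\le\gamma+\phi<\pi.$$

Take $\Theta=\gamma-(N-1)\phi$ and $p_i=e^{j(\Theta/N+\phi)}$. Then $L=e^{j(\gamma+\phi)}\ne-1$, the matrices (4) are traceless, and

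$$\mathrm{spr}(R)=(N-1)\rho,\qquad\rho=\frac{\sin^2\delta}{|1+e^{j\gamma}\cos\delta|^2}.$$

As $\gamma$ increases from $0$ to $\pi-\delta$, this spectral radius increases from $(N-1)\tan^2(\delta/2)<1$ to $N-1>1$. Let $\gamma_N$ be the point where it equals one.

For $\gamma<\gamma_N$, $p$ is the equivalent scalar network. Suppose the loop were typically nonsingular at $\gamma_N$. By the continuity in Theorem 1, its equivalent network would be the limit of these $p$. That limit violates (E3), which is a contradiction.

Finally, as $N\to\infty$, we have $N\sin^2\delta\to4\sin^2(\Delta/2)$. Hence $\gamma_N\to\pi-\Delta$ and

$$(N-1)\phi\to2\sin^2(\Delta/2)\cot(\Delta/2)=\sin\Delta.$$

Thus $\Theta\to\pi-\Delta-\sin\Delta$. ∎

## References

[1] X. Yang, W. Chen, and L. Qiu, "The θ-symmetric SRG with applications to stability of cactus dynamic networks," arXiv:2608.12591, 2026.

[2] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, 2022.

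[3] T. Chaffey, F. Forni, and R. Sepulchre, "Graphical nonlinear system analysis," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[4] C. Chen, W. Chen, D. Zhao, J. Chen, and L. Qiu, "A cyclic small phase theorem," arXiv:2312.00956.

[5] D. Zhang, X. Yang, A. Ringh, and L. Qiu, "The phantom of Davis-Wielandt shell: A unified perspective for graphical stability analysis of MIMO LTI systems," arXiv:2507.19918.

[6] D. Zhang, D. Zhao, P. Braun, and J. Chen, "Symmetry is almost all you need: Robust stability with uncertainty induced by symmetric SRG regions," arXiv:2604.12960, 2026.

[7] P. Soven, "Coherent-potential model of substitutional disordered alloys," *Phys. Rev.*, vol. 156, 1967.

[8] P. Biane, "Processes with free increments," *Math. Z.*, vol. 227, 1998.

[9] S. T. Belinschi and H. Bercovici, "A new approach to subordination results in free probability," *J. Anal. Math.*, vol. 101, 2007.

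[10] K. Aomoto, "Spectral theory on a free group and algebraic curves," *J. Fac. Sci. Univ. Tokyo Sect. IA Math.*, vol. 31, 1984.

[11] W. Woess, "Nearest neighbour random walks on free products of discrete groups," *Boll. Un. Mat. Ital. B*, vol. 5, 1986.

[12] F. Lehner, "On the computation of spectra in free probability," *J. Funct. Anal.*, vol. 183, 2001.

[13] U. Haagerup, "An example of a non nuclear C*-algebra, which has the metric approximation property," *Invent. Math.*, vol. 50, 1979.

[14] D. Voiculescu, "Addition of certain non-commuting random variables," *J. Funct. Anal.*, vol. 66, 1986.

[15] P. Biane, "Segal–Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems," *J. Funct. Anal.*, vol. 144, 1997.

[16] B. C. Hall and C.-W. Ho, "The Brown measure of a family of free multiplicative Brownian motions," *Probab. Theory Related Fields*, vol. 186, 2023.

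[17] K. E. Gustafson and D. K. M. Rao, *Numerical Range*. Springer, 1997.

[18] D. Voiculescu, K. Dykema, and A. Nica, *Free Random Variables*. Amer. Math. Soc., 1992.

[19] B. Collins and C. Male, "The strong asymptotic freeness of Haar and deterministic matrices," *Ann. Sci. Éc. Norm. Supér.*, vol. 47, 2014.

[20] C. Male, "The norm of polynomials in large random and deterministic matrices," *Probab. Theory Related Fields*, vol. 154, 2012.

[21] U. Haagerup and F. Larsen, "Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras," *J. Funct. Anal.*, vol. 176, 2000.

[22] É. Ricard and Q. Xu, "Khintchine type inequalities for reduced free products and applications," *J. Reine Angew. Math.*, vol. 599, 2006.
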